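# Sharp Thresholds for Social Network Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The social network kernel of Sahbi and Audibert (2009) minimizes an energy that combines visual similarity, entropy and context. It is computed by a fixed-point iteration started at the context-free kernel. Their main result states that this iteration converges to the unique minimizer when $\zeta e^\zeta<1$ and $Z\ge2$, where $\zeta$ measures the strength of the context and $Z$ is the mass of the context-free kernel.

We determine the exact range of this result for every $Z\ge 11$, and hence for every database of at least eleven images. (i) The conclusion holds whenever $\zeta<2\log(Z-1)$, and on every such database there is a network for which it fails at equality. (ii) The iteration converges geometrically to a Mercer kernel on the exponentially larger range $\zeta\le Z/e$, and the constant $1/e$ is optimal. Both statements follow from a finer result in which $\zeta$ is replaced by two local quantities.

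**Keywords:** Kernel Design, Context-Dependent Kernels, Softmax Fixed Points, Mean-Field Free Energy, Sharp Thresholds.

## 1. Introduction

A context-dependent kernel regards two images as similar when they look alike and their neighbors are similar as well. Such kernels were developed for object recognition (Sahbi et al., 2008, 2011) and for retrieval in social networks (Sahbi and Audibert, 2009). The experiments of the latter paper improve as the weight of the context grows, up to the point where the iteration stops converging. Its guarantee, however, requires a very small weight. This paper finds how large the weight can be.

### 1.1 Background and Motivations

Proposition 1 of Sahbi and Audibert (2009) is proved by showing that the update map contracts the whole simplex, with factor $\zeta e^\zeta$. Their proof discards a factor $2/Z$. Keeping it gives the condition $2\zeta e^\zeta<Z$, which allows $\zeta$ up to $\log Z-\log\log Z+O(1)$.

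The update map is a softmax composed with an affine map, so later work on such maps applies too. Gao and Pavel (2017) and Nair (2025) bound the Lipschitz constant of the softmax, whose exact value is $1/2$. Wang (2026) deduces uniqueness and global convergence when $\|\Pi W\Pi\|_2<2$. Here $W$ is the interaction matrix and $\Pi$ is the orthogonal projection on vectors of sum zero. This covers $\zeta<2$, and the constant is optimal among conditions that ignore the visual term.

All these arguments make the fixed point unique, and so they stop before the true threshold. The energy can acquire a second local minimum while the iteration still finds the global one. This behavior is classical in solvable mean-field models, namely the two-state model of Curie and Weiss (Ellis, 1985; Brock and Durlauf, 2001) and its Potts version (Ellis and Wang, 1990). There the energies of the competing minima can be compared explicitly. On a general network neither minimum has a formula.

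### 1.2 Goals and Contributions

We show that the two-state model is the worst case among all networks and all visual distances. Our contributions are the following.

(i) We find the exact threshold below which the iteration converges to the unique global minimizer. In the original parameters it is $\zeta=2\log(Z-1)$. The main new tool is an inequality satisfied by every global minimizer (Lemma 4). It needs no convexity of the energy and no semi-definiteness of the interaction.

(ii) We prove geometric convergence for $\zeta\le Z/e$, and construct networks on which the iteration has no limit although $\zeta/Z$ is arbitrarily close to $1/e$. Under the original hypotheses, our contraction factor is at least $Z$ times smaller than the original one.

(iii) We find the exact threshold for convergence from every initialization, which is $\zeta=\log Z+\log\log Z+1+o(1)$.

Bounding a mean-field equation by a scalar one is a standard idea, used for instance by Kiessling and Percus (2010), and $1/e$ is the classical threshold of the recursion $z\mapsto\theta e^z$. To our knowledge, the thresholds above were not known for general networks.

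Section 2 recalls the model and states the main result. Section 3 proves that the thresholds are sharp and applies them to networks built from tags. Section 4 compares them with earlier conditions, and Section 5 concludes. The longer proofs are in the appendix.

## 2. Network-Dependent Similarity

### 2.1 Context and Graph-Links

Let $\mathcal X$ be a set of $n$ images. Their visual distances form a nonnegative matrix $\mathbf D$ with zero diagonal. Each of finitely many link types $\omega$ has an adjacency matrix $\mathbf P_\omega$ with nonnegative entries, which need not be symmetric.

We fix $\alpha\ge0$ and $\beta>0$. A prime on a matrix or vector denotes transposition, $\mathbf u$ is the matrix of ones, and $\mathbf 1_S$ is the indicator vector of a set $S$. The functions $\exp$ and $\log$, the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and inequalities between matrices are all entrywise. The two parameters of Sahbi and Audibert (2009) are

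$$Z=\|\exp(-\mathbf D/\beta)\|_1,\qquad \zeta=\frac\alpha\beta\sum_\omega\|\mathbf P_\omega\mathbf u\mathbf P_\omega'+\mathbf P_\omega'\mathbf u\mathbf P_\omega\|_\infty .$$

Note that $n\le Z\le n^2$.

### 2.2 Context Based Similarity Design

Let $\mathcal B=\{\mathbf K\ge0:\|\mathbf K\|_1=1\}$. The kernel is defined by the problem

$$\min_{\mathbf K\in\mathcal B}\ \operatorname{Tr}(\mathbf K\mathbf D')+\beta\operatorname{Tr}(\mathbf K\log\mathbf K')-\alpha\sum_\omega\operatorname{Tr}(\mathbf K\mathbf P_\omega\mathbf K'\mathbf P_\omega').\tag{1}$$

Define the linear context operator $W$ and the update map $\psi$ by

$$W\mathbf K=\frac\alpha\beta\sum_\omega(\mathbf P_\omega\mathbf K\mathbf P_\omega'+\mathbf P_\omega'\mathbf K\mathbf P_\omega),\qquad \psi(\mathbf K)=\frac{\exp(-\mathbf D/\beta+W\mathbf K)}{\|\exp(-\mathbf D/\beta+W\mathbf K)\|_1}.$$

The iteration is

$$\mathbf K^{(0)}=\exp(-\mathbf D/\beta)/Z,\qquad \mathbf K^{(t+1)}=\psi(\mathbf K^{(t)}).\tag{2}$$

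We also view elements of $\mathcal B$ as probability vectors $p$ on $\mathcal I=\mathcal X\times\mathcal X$, and we write $\mu=\mathbf K^{(0)}$. Then $W$ is a symmetric matrix indexed by $\mathcal I$, with nonnegative entries

$$W_{(x,x'),(y,y')}=\frac\alpha\beta\sum_\omega\big(\mathbf P_{\omega,x,y}\mathbf P_{\omega,x',y'}+\mathbf P_{\omega,y,x}\mathbf P_{\omega,y',x'}\big).$$

The objective of (1) equals $\beta(F-\log Z)$, where

$$F(p)=\mathrm{KL}(p\|\mu)-\tfrac12\langle p,Wp\rangle,\qquad \mathrm{KL}(p\|\mu)=\sum_ip_i\log(p_i/\mu_i).$$

As observed by Sahbi and Audibert (2009), solutions of (1) exist and are fixed points of $\psi$. Indeed, $F$ is continuous on the compact set $\mathcal B$. A minimizer $p$ has positive entries because $v\log v$ has slope $-\infty$ at $0$. The first-order condition then says that $\log(p/\mu)-Wp$ is constant, which means $p=\psi(p)$.

Our conditions involve the largest interaction and the largest context term of the first iteration:

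$$w_0=\max_{i,j}W_{ij},\qquad\theta=\|W\mathbf K^{(0)}\|_\infty .$$

The row sums of $W$ are at most $\zeta$, and $\mu\le1/Z$. Hence

$$w_0\le\zeta,\qquad\theta\le\zeta/Z.\tag{3}$$

### 2.3 Solution

Fix any $w\ge\max(w_0,\,4.6)$, and put

$$\Theta(z)=\frac{wz}{z+(w-z)e^z}\quad(0\le z\le w),\qquad z_\pm=\frac{w\pm\sqrt{w^2-4w}}2 .$$

The three thresholds are

$$\theta_1=\Theta(1)=\frac w{1+e(w-1)},\qquad\theta_2=\Theta(w/2)=\frac w{1+e^{w/2}},\qquad\theta_3=\Theta(z_+).$$

**Proposition 1** *We have $\theta_3<\theta_2<\theta_1$ and $\theta_1>1/e$, and the following statements hold.*

*(a) If $\theta<\theta_1$, and in particular if $\theta\le1/e$, the sequence (2) converges to a fixed point $\tilde{\mathbf K}$ of $\psi$, which is a strict local minimizer of (1). Moreover*

$$\|\mathbf K^{(t)}-\tilde{\mathbf K}\|_1\le L^t\,\|\mathbf K^{(0)}-\tilde{\mathbf K}\|_1,\qquad\|W\tilde{\mathbf K}\|_\infty\le L,\tag{4}$$

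*where $L$ is the unique root of $\Theta(L)=\theta$ in $[0,1)$. It satisfies $L\le\theta e^L\le e\theta$.*

*(b) If $\theta<\theta_2$, then $\tilde{\mathbf K}$ is the unique solution of (1).*

*(c) If $\theta<\theta_3$, the iterates of $\psi$ converge to $\tilde{\mathbf K}$ from every starting point in $\mathcal B$.*

The proof is in the appendix. It uses only that $\mu$ is a positive probability vector and that $W$ is symmetric with nonnegative entries. In the original parameters, the result reads as follows.

**Corollary 2** *Let $Z\ge11$. If $\zeta<1+(Z-1)/e$, the sequence (2) converges and satisfies (4), with $L<1$ and $L\le e\zeta/Z$. If*

$$\zeta<2\log(Z-1),$$

*the same is true and the limit is the unique solution of (1).*

**Proof** Take $w=\max(\zeta,4.6)$, so that $\theta\le w/Z$ by (3). Since $4.6<1+10/e$, the first hypothesis gives $w<1+(Z-1)/e$, that is, $w/Z<\theta_1$. Since $4.6<2\log10$, the second gives $w<2\log(Z-1)$, that is, $w/Z<\theta_2$. ∎

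With the same $w$, part (c) applies when $Z>1+(z_-/z_+)e^{z_+}$. The right-hand side is $(1+o(1))e^{w-1}/w$ for large $w$, which gives the threshold $\log Z+\log\log Z+1+o(1)$.

Proposition 1 contains the original result for all $Z\ge2$. If $\zeta e^\zeta<1$, then $\zeta<0.57$ and $\theta<0.29$, whereas $\theta_2>0.41$ for $w=4.6$. Moreover $\theta\le\zeta/2\le\zeta e^{-\zeta}\le\Theta(\zeta)$, so $L\le\zeta$. It follows that $L\le\theta e^L\le\zeta e^\zeta/Z$.

The proof of Proposition 1 rests on two lemmas, both proved in the appendix. The first compares $\psi$ with a scalar map. For $\theta<w$ and $z\ge0$, let

$$\mathcal C_z=\{p\in\mathcal B:\|Wp\|_\infty\le z\},\qquad\varphi(z)=\frac{w\theta e^z}{w-\theta+\theta e^z}.$$

**Lemma 3** *The map $\psi$ sends $\mathcal C_z$ into $\mathcal C_{\varphi(z)}$, and it is $\varphi(z)$-Lipschitz on $\mathcal C_z$ for the norm $\|\cdot\|_1$.*

When $\theta\ge\theta_3$ there may be other fixed points, and we must show that none of them is optimal. The second lemma says that a global minimizer cannot place most of its mass on a set that is too small for $\mu$. It holds for every $\alpha\ge0$.

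**Lemma 4** *Let $p$ be a solution of (1), and let $a\in[0,1]^{\mathcal I}$ satisfy $s:=\langle p,a\rangle\in(1/2,1)$. Then*

$$\frac{\langle\mu,a\rangle}{1-\langle\mu,a\rangle}\ \ge\ \exp\Big(-\frac{\|Wp\|_\infty}{2s}\Big).$$

### 2.4 Reproducing Kernel Hilbert Space

The Mercer property extends to the whole range of convergence, by the argument of Sahbi and Audibert (2009, Proposition 3).

**Proposition 5** *Suppose that $\theta<\theta_1$ and that $\mathbf K^{(0)}$ is symmetric positive semi-definite (resp. definite). Then so are all the $\mathbf K^{(t)}$ and $\tilde{\mathbf K}$.*

**Proof** If $\mathbf K$ is positive semi-definite, so is the $n\times n$ matrix $W\mathbf K$. Expand the entrywise exponential and apply Schur's product theorem. This shows that $\psi(\mathbf K)$ is a positive multiple of $\mathbf K^{(0)}$ plus a positive semi-definite matrix. The claim for $\mathbf K^{(t)}$ follows by induction. The limit $\tilde{\mathbf K}$ is positive semi-definite, and the same decomposition applies to $\tilde{\mathbf K}=\psi(\tilde{\mathbf K})$. ∎

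## 3. Benchmarking the Thresholds

### 3.1 Extremal Networks

A single link attains the thresholds $\theta_2$ and $\theta_3$, whatever the visual distances.

**Proposition 6** *Let $\mathbf D$ be arbitrary. Take one link type, whose only nonzero entry is $\mathbf P_{x,x}=1$, and let $w=2\alpha/\beta\ge4.6$. Then $w_0=\zeta=w$ and $\theta=w/Z$. Moreover:*

*(a) If $\theta=\theta_2$, that is, if $\zeta=2\log(Z-1)$, problem (1) has at least two solutions.*

*(b) If $\theta_2<\theta<\theta_1$, the limit of (2) is not a solution of (1).*

*(c) If $\theta_3\le\theta<\theta_1$, the map $\psi$ has at least two fixed points.*

**Proof** The matrix $W$ has a single nonzero entry, equal to $w$, and $\mu_{(x,x)}=1/Z$. This gives the values of $w_0$, $\zeta$ and $\theta$. The minimum of $F$ under the constraint $\mathbf K_{x,x}=s$ is the two-state free energy

$$f(s)=s\log(sZ)+(1-s)\log\frac{(1-s)Z}{Z-1}-\frac{ws^2}2 .$$

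It satisfies

$$f(s)-f(1-s)=(2s-1)\big(\log(Z-1)-w/2\big).$$

In case (a), $f$ is symmetric about $1/2$ and $f''(1/2)=4-w<0$. Hence $f$ has at least two minimizers.

In case (b), $\log(Z-1)<w/2$, while $s=\tilde{\mathbf K}_{x,x}<1/w<1/2$ by (4). Hence $F(\tilde{\mathbf K})\ge f(s)>f(1-s)$.

In case (c), since $\Theta(w)=w>\theta$, there is $z\in[z_+,w)$ with $\Theta(z)=\theta$, or equivalently $\varphi(z)=z$. Multiply the $(x,x)$ entry of $\mu$ by $e^z$ and normalize. The result has $w\mathbf K_{x,x}=\varphi(z)=z$, so it is a fixed point. It differs from $\tilde{\mathbf K}$ because $z>1$. ∎

Rescaling the distances between $n$ distinct descriptors makes $Z$ take every value in $(n,n^2)$, so every $Z>2$ occurs. Thus neither $\theta_2$ nor $\theta_3$ can be increased for any $w\ge4.6$. Likewise, the bound $2\log(Z-1)$ cannot be increased for any database with $Z\ge11$.

The constant $1/e$ is also optimal, both in Proposition 1 and in Corollary 2. The construction is in the appendix.

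**Proposition 7** *For every $\varepsilon>0$ there is an instance, with Euclidean distances and $0/1$ adjacency matrices, for which $\theta\le\zeta/Z<1/e+\varepsilon$ and the sequence (2) has no limit.*

### 3.2 Tag Networks

Let $S_\omega$ be the set of images that carry the tag $\omega$, and take $\mathbf P_\omega=\mathbf 1_{S_\omega}\mathbf 1_{S_\omega}'$. Let $M=\max_\omega|S_\omega|$, and let $m\ge1$ be the largest number of tags on one image.

**Proposition 8** *Put $Y=Z/M^2$ and $\gamma=m\alpha/\beta$, and assume $Y\ge11$.*

*(a) If $\gamma<\log(Y-1)$, the sequence (2) converges to the unique solution of (1).*

*(b) If $\gamma\le Y/(2e)$, the sequence converges. If in addition $\gamma\ge\log Z+1/2$, its limit is not a solution of (1).*

**Proof** Here $W=\frac{2\alpha}\beta\sum_\omega\mathbf 1_{S_\omega\times S_\omega}\mathbf 1_{S_\omega\times S_\omega}'$, so $w_0=2\gamma$ and $\theta\le2\gamma/Y$. Part (a) follows as in Corollary 2, with $(2\gamma,Y)$ in place of $(\zeta,Z)$.

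In part (b), $\theta\le1/e$. The sequence therefore converges, and $F(\tilde{\mathbf K})\ge-L/2>-1/2$ by (4). If $x$ carries $m$ tags, the point mass at $(x,x)$ has $F=\log Z-\gamma$. Under the additional hypothesis this is at most $-1/2$. ∎

So when $M$ is bounded and $Z$ is large, the iteration stops being optimal at $\gamma=\log Z+O(1)$ on every tag network.

## 4. Discussion

**Relation to spectral conditions.** The condition of Wang (2026) allows signed interactions, and in general it neither implies ours nor follows from it. On the networks of Proposition 8, however, our range is always larger.

To see this, test $W$ on $\Pi\mathbf 1_{S_\omega\times S_\omega}$ with $|S_\omega|=M$, and on $\Pi\mathbf 1_{\{(x,x)\}}$ with $x$ carrying $m$ tags. Since $M^2/n^2\le1/11$, we get

$$\|\Pi W\Pi\|_2\ge2\,(10/11)^2\,\frac\alpha\beta\,\max(m,M^2).$$

The range of $\alpha/\beta$ in Proposition 8(a) thus exceeds the spectral range by a factor of at least $\max(1,M^2/m)\log(Y-1)/1.21$.

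**Orders of magnitude.** Take a tag network with $n=25000$, $M=10$ and $m=7$. The condition $\zeta e^\zeta<1$ forces $\alpha/\beta<0.003$, and the spectral condition forces $\alpha/\beta<0.013$. Using only $Z\ge n$, Proposition 8 gives global optimality for $\alpha/\beta\le0.78$ and convergence for $\alpha/\beta\le6.5$.

**Limitations.** We claim exact thresholds only for $w\ge4.6$, or $Z\ge11$. Weaker interactions are covered by taking $w=4.6$, but the resulting condition need not be optimal for them. For convergence alone, we prove that the constant $1/e$ is optimal, but not that $\theta_1$ is optimal for each fixed $w$.

## 5. Conclusion

In the worst case over networks, the iteration loses three properties in turn as the context grows. Independence of the initialization is lost at $\zeta\sim\log Z$, global optimality at exactly $\zeta=2\log(Z-1)$, and convergence at $\zeta\sim Z/e$. It remains open to find the exact thresholds for $w<4.6$, and the exact convergence threshold for each fixed $w$.

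## Appendix

Products and quotients of vectors indexed by $\mathcal I$ are entrywise. In this notation $\psi(p)=\mu e^{Wp}/\langle\mu,e^{Wp}\rangle$.

**Proof [Proof of Proposition 1]** If $\theta=0$, then $W=0$ and (a)–(c) are immediate, so assume $\theta>0$.

On $(0,w)$ we have $\Theta/(w-\Theta)=ze^{-z}/(w-z)$, whose logarithmic derivative is $\frac w{z(w-z)}-1$. Hence $\Theta$ strictly increases on $[0,z_-]$, strictly decreases on $[z_-,z_+]$, and strictly increases on $[z_+,w]$. Since $1<z_-<w/2<z_+$, we get $\theta_3<\theta_2$.

The inequality $\theta_2<\theta_1$ is equivalent to $e^{w/2}/(w-1)>e$. It holds at $w=4.6$, and the left-hand side increases for $w\ge3$. The inequality $\theta_1>1/e$ is clear.

In each of the three cases $\theta<w$, and a direct computation shows that

$$\varphi(z)-z\ \text{ has the sign of }\ \theta-\Theta(z)\qquad(0\le z\le w).\tag{5}$$

*(a)* Since $\Theta$ increases from $0$ to $\theta_1$ on $[0,1]$, the root $L$ exists and is unique. The bound $\Theta(z)\ge ze^{-z}$ gives $L\le\theta e^L$.

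By (5), $\varphi(L)=L$. Lemma 3 then shows that $\psi$ is an $L$-contraction of the closed set $\mathcal C_L$ into itself. This set contains $\mu$, because $\theta=\varphi(0)\le\varphi(L)=L$. By Banach's theorem, $\psi$ has exactly one fixed point $\tilde{\mathbf K}$ in $\mathcal C_L$, and (4) holds.

The set $\mathcal C_1$ is a neighborhood of $\tilde{\mathbf K}$ in $\mathcal B$. Let $q\in\mathcal C_1$ with $\delta=q-\tilde{\mathbf K}\ne0$, and let $p=\tilde{\mathbf K}+v\delta$ with $0\le v<1$. Then $p>0$ and $Wp<1$. From $2\delta_i\delta_j\le\delta_i^2p_j/p_i+\delta_j^2p_i/p_j$ we obtain

$$\langle\delta,W\delta\rangle\le\sum_i(Wp)_i\frac{\delta_i^2}{p_i}<\sum_i\frac{\delta_i^2}{p_i}.$$

So $F$ is strictly convex along the segment. Its derivative vanishes at the fixed point $\tilde{\mathbf K}$, and therefore $F(q)>F(\tilde{\mathbf K})$.

*(b)* Let $p$ solve (1), and put $H=\|Wp\|_\infty$. Since $p=\psi(p)$, Lemma 3 gives $H\le\varphi(H)<w$. By (5), $\Theta(H)\le\theta$. The monotonicity of $\Theta$ and the hypothesis $\theta<\Theta(w/2)$ give $\Theta>\theta$ on $(L,w/2]$. Hence $H\le L$ or $H>w/2$.

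Suppose that $H>w/2$. Choose $i$ with $(Wp)_i=H$, and set $a_j=W_{ij}/w\in[0,1]$. Then $s=\langle p,a\rangle=H/w\in(1/2,1)$ and $\langle\mu,a\rangle\le\theta/w$. Lemma 4 yields

$$\frac\theta{w-\theta}\ge e^{-H/(2s)}=e^{-w/2}.$$

This says $\theta\ge\theta_2$, a contradiction. So $p$ is a fixed point in $\mathcal C_L$, and $p=\tilde{\mathbf K}$.

*(c)* Now $\Theta>\theta$ on $(L,w]$. By (5), the iterates $\varphi^t(w)$ decrease to $L$. Choose $t$ with $z=\varphi^t(w)<1$. Since $\mathcal B=\mathcal C_w$, Lemma 3 gives $\psi^t(\mathcal B)\subset\mathcal C_z$. As $\varphi(z)\le z<1$, the map $\psi$ is a contraction of $\mathcal C_z$ into itself. This set contains $\tilde{\mathbf K}$, which therefore attracts every orbit. ∎

**Proof [Proof of Lemma 3]** Let $p\in\mathcal C_z$, $h=Wp$ and $q=\psi(p)$. Fix $i$, and put $a_j=W_{ij}/w\in[0,1]$ and $\eta=\langle\mu,a\rangle\le\theta/w$. Since $0\le h\le z$,

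$$\frac{(Wq)_i}w=\frac{\langle\mu,ae^h\rangle}{\langle\mu,ae^h\rangle+\langle\mu,(1-a)e^h\rangle}\le\frac{\eta e^z}{\eta e^z+1-\eta}\le\frac{\varphi(z)}w .$$

This proves the first claim.

Next let $\delta$ have sum zero, so that its positive part $\delta_+$ has mass $\|\delta\|_1/2$. The derivative of $\psi$ at $p$ in the direction $\delta$ is $q\,(W\delta-c)$, where $c=\langle q,W\delta\rangle$. This vector also has sum zero. Replacing $\delta$ by $-\delta$ if necessary, assume $c\ge0$. Then $(W\delta-c)_+\le W\delta_+$, and the symmetry of $W$ gives

$$\|q\,(W\delta-c)\|_1=2\langle q,(W\delta-c)_+\rangle\le2\langle Wq,\delta_+\rangle\le\varphi(z)\|\delta\|_1 .$$

Integrating along segments of the convex set $\mathcal C_z$ proves the second claim. ∎

**Proof [Proof of Lemma 4]** Write $\mathbb E[f]=\langle p,f\rangle$, and put

$$h=Wp\ge0,\qquad\xi=e^{-h},\qquad\bar h=\frac{\mathbb E[ah]}s\le\|h\|_\infty,\qquad B=\mathbb E[(1-a)\xi].$$

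Then $0<B\le1-s<1/2$.

*Step 1: reduction.* Since $p$ is a fixed point, $\mu$ is proportional to $p\xi$. By Jensen's inequality,

$$\frac{\langle\mu,a\rangle}{1-\langle\mu,a\rangle}=\frac{\mathbb E[a\xi]}B\ge\frac sB\,e^{-\bar h}.$$

It is therefore enough to prove $\log(s/B)\ge\bar h-\bar h/(2s)$. This is equivalent to

$$\frac{s\bar h}2\le k(s),\qquad\text{where}\quad k(v)=\frac{v^2}{2v-1}\log\frac vB .\tag{6}$$

*Step 2: a competitor.* Set

$$\sigma=1-B\in[s,1),\qquad\tau=B/\sigma\in(0,1),\qquad r=1-\tau,\qquad\ell=\log(1/\tau).$$

The vectors $\nu=p(1-a)\xi/B$ and $q=\tau p+r\nu$ belong to $\mathcal B$. In the two-state model, passing from $p$ to $q$ is the reflection $s\mapsto1-s$. Since $r/B=1/\tau-\tau$, we have

$$q/p=a\tau+(1-a)g,\qquad g=(1-\xi)\tau+\xi/\tau .$$

The convexity of $v\log v$ gives

$$\mathrm{KL}(q\|p)\le-s\tau\ell+\mathbb E[(1-a)\,g\log g].$$

Now use in turn that $p$ is a minimizer, that $\log(p/\mu)-h$ is constant, and that $\langle\nu,W\nu\rangle\ge0$:

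$$\begin{aligned}0\le F(q)-F(p)&=\mathrm{KL}(q\|p)-\frac{r^2}2\langle\nu-p,W(\nu-p)\rangle\\&\le\mathrm{KL}(q\|p)+r^2\Big(\langle\nu,h\rangle-\frac12\mathbb E[h]\Big).\end{aligned}$$

Substituting $\mathbb E[h]=s\bar h+\mathbb E[(1-a)h]$, we obtain

$$\frac{r^2s\bar h}2\le-s\tau\ell+\mathbb E[(1-a)\chi],\qquad\chi=g\log g+r^2h\Big(\frac\xi B-\frac12\Big).\tag{7}$$

*Step 3: a pointwise bound.* We claim that, at every index,

$$\chi\le\frac{\xi\ell}\tau+(\tau\ell-r)(1-\xi).\tag{8}$$

Both sides equal $\ell/\tau$ when $h=0$. For $h>0$, put $y=1-\xi\in(0,1)$ and $b=1-\tau^2$, and define

$$\lambda(y)=-\frac{(1-y)\log(1-y)}y=1-\sum_{j\ge1}\frac{y^j}{j(j+1)}.$$

We have $\tau g=1-by$, $\xi h=y\lambda(y)$ and $r/B=b/\tau$. In particular

$$g\log g=-\frac{by\,\lambda(by)}\tau+\frac{\xi\ell}\tau+\tau\ell y .$$

The left-hand side of (8) minus its right-hand side is therefore

$$yJ-\frac{r^2h}2,\qquad\text{where}\quad J=\frac b\tau\big(r\lambda(y)-\lambda(by)\big)+r .$$

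The series shows that $\lambda$ is concave with $\lambda(0)=1$, so $\lambda(by)\ge b\lambda(y)+\tau^2$. Using $b-r=\tau r\ge0$ and $\lambda\ge0$, we get

$$J\le r-b\big(r\lambda(y)+\tau\big)\le r-r\big(r\lambda(y)+\tau\big)=r^2\big(1-\lambda(y)\big).$$

Finally, $\lambda(y)+h/2=(h/2)\coth(h/2)\ge1$, so $J\le r^2h/2$. Since $0<y<1$, inequality (8) follows.

*Step 4: conclusion.* We have $\mathbb E[(1-a)\xi]=\tau\sigma$ and $\mathbb E[(1-a)(1-\xi)]=\sigma-s$. Hence (7) and (8) give

$$\frac{r^2s\bar h}2\le-s\tau\ell+\sigma\ell+(\tau\ell-r)(\sigma-s)=r\sigma\ell+(s-\sigma)(r-2\tau\ell).\tag{9}$$

On $(1/2,1)$ the derivatives of $k$ are

$$k'(v)=\frac v{2v-1}-\frac{2v(1-v)}{(2v-1)^2}\log\frac vB,\qquad k''(v)=\frac{2\log(v/B)-(2v-1)(3-2v)}{(2v-1)^3}.$$

Since $2\sigma-1=r\sigma$ and $1-\sigma=\tau\sigma$, we find $r^2k(\sigma)=r\sigma\ell$ and $r^2k'(\sigma)=r-2\tau\ell$. So (9) reads

$$s\bar h/2\le k(\sigma)+(s-\sigma)k'(\sigma).$$

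It remains to check that $k$ is convex on $(1/2,1)$. With $d=2v-1$, the bound $B<1/2$ gives

$$2\log(v/B)\ge2\log(1+d)\ge d(2-d)=(2v-1)(3-2v).$$

Thus $k''\ge0$, the tangent at $\sigma$ lies below $k$, and (6) holds. ∎

**Proof [Proof of Proposition 7]** Let $k$ be a large integer. Split the images into groups $U$, $V$, $R$ of sizes $k$, $k+1$, $k^2$. Give each group one descriptor, the three descriptors forming an equilateral triangle of side $\beta$. Then $Z\ge n^2/e$. Set

$$\eta=\frac{(k+1)^2}Z,\qquad\frac\alpha\beta=\rho=2\log(1+1/k).$$

Both numbers tend to $0$ as $k\to\infty$.

Take $j$ link types with matrix $\mathbf 1_U\mathbf 1_V'+\mathbf 1_V\mathbf 1_U'$, and one link type with matrix $\mathbf 1_U\mathbf 1_{\mathcal X}'$. Put $c=2j\rho$, where $j$ is the least integer such that

$$c\eta>1/e+4\eta.\tag{10}$$

Then $c\eta\to1/e$. Moreover $\zeta=c(k+1)^2+\rho(n^2+k^2)$, so $\zeta/Z\le c\eta+2e\rho$. Fix $k$ so large that $\zeta/Z<1/e+\varepsilon$ and $c\eta\le1$.

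The iterates are symmetric matrices. Let $A_t$, $B_t$, $C_t$ be the masses that $\mathbf K^{(t)}$ gives to $U\times U$, $V\times V$, $U\times V$. Then

$$W\mathbf K^{(t)}=(cB_t+\rho)\mathbf 1_U\mathbf 1_U'+cA_t\mathbf 1_V\mathbf 1_V'+cC_t(\mathbf 1_U\mathbf 1_V'+\mathbf 1_V\mathbf 1_U')+\rho A_t\mathbf u .$$

The last term cancels in the normalization, and $e^\rho k^2=(k+1)^2$. Hence

$$A_{t+1}=\frac{\eta e^{cB_t}}{N_t},\qquad B_{t+1}=\frac{\eta e^{cA_t}}{N_t},\qquad C_{t+1}\le\eta e^{cC_t-1},$$

where $N_t=\langle\mu,\exp(W\mathbf K^{(t)}-\rho A_t\mathbf u)\rangle$ satisfies

$$1\le N_t\le1+\eta\,(e^{cA_t}+e^{cB_t}+2e^{cC_t}).$$

Since $C_0\le\eta$ and $c\eta\le1$, induction gives $cC_t\le1$ for all $t$. We also have

$$\log A_{t+1}-\log B_{t+1}=-c\,(A_t-B_t).\tag{11}$$

As $A_0\ne B_0$, it follows that $A_t\ne B_t$ for all $t$.

Suppose that (2) converges. Let $A$, $B$, $N$ be the limits of $A_t$, $B_t$, $N_t$, which are positive by the recursion. If $A\ne B$, the two sides of (11) have opposite signs in the limit, so $A=B$. By (11) and the mean value theorem,

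$$\frac{|A_{t+1}-B_{t+1}|}{|A_t-B_t|}\to cA .$$

These differences are nonzero and tend to $0$, so $cA\le1$. Consequently $N\le1+4e\eta$, and (10) gives

$$cA\,e^{-cA}=\frac{c\eta}N>\frac{1/e+4\eta}{1+4e\eta}=\frac1e .$$

This is impossible, because $ve^{-v}\le1/e$ for all $v$. ∎

## References

W. A. Brock and S. N. Durlauf. Discrete choice with social interactions. *Review of Economic Studies*, 68(2):235–260, 2001.

R. S. Ellis. *Entropy, Large Deviations, and Statistical Mechanics*. Springer, 1985.

R. S. Ellis and K. Wang. Limit theorems for the empirical vector of the Curie–Weiss–Potts model. *Stochastic Processes and their Applications*, 35(1):59–79, 1990.

B. Gao and L. Pavel. On the properties of the softmax function with application in game theory and reinforcement learning. *arXiv:1704.00805*, 2017.

M. K.-H. Kiessling and J. K. Percus. Hard-sphere fluids with chemical self-potentials. *Journal of Mathematical Physics*, 51, 2010. arXiv:0910.0867.

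P. Nair. Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms. *arXiv:2510.23012*, 2025.

H. Sahbi and J.-Y. Audibert. Social network kernels for image ranking and retrieval. *Technical Report 2009D009, Telecom ParisTech*, 2009.

H. Sahbi, J.-Y. Audibert, J. Rabarisoa, and R. Keriven. Context-dependent kernel design for object matching and recognition. *IEEE Conference on Computer Vision and Pattern Recognition*, 2008.

H. Sahbi, J.-Y. Audibert, and R. Keriven. Context-dependent kernels for object classification. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 33(4):699–708, 2011.

T. Wang. Sharp spectral thresholds for logit fixed points. *arXiv:2605.15651*, 2026.
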